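# Efficient intensity estimation for thinned, weakly dependent point processes

Claude

*Autonomous unpublished manuscript*

## SUMMARY

We determine how accurately the intensity of a dependent point process can be estimated from one pattern. The process is an independent thinning of an unknown, rapidly mixing background on the line or in the plane. Its intensity is slowly varying, periodic on the window, and lies in a known Sobolev ball of order at least two. The error of a kernel estimator is governed by the variance of counts. We construct an estimator, using no model for the background, whose mean integrated square error is governed by the inverse Fisher information of thinning, which is never larger. Under a condition on conditional covariances it is locally asymptotically minimax, constant included, even among estimators that know the background. We verify the condition for log-Gaussian Cox processes with Matérn covariance, determinantal processes with rapidly decaying kernels, and Neyman–Scott processes with bounded, non-percolating Poisson clusters. For each of these, kernel estimators with non-random weights are strictly inefficient, even with the oracle bandwidth. For Neyman–Scott processes the loss can be arbitrarily large.

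*Some key words:* Fisher information; kernel intensity estimation; Pinsker constant; prediction error; thinning

## 1. INTRODUCTION

The intensity of a point pattern is usually estimated by kernel smoothing (Diggle, 1985), and much effort has gone into choosing the bandwidth when the points are dependent (Cronie & van Lieshout, 2018; van Lieshout, 2020). Cronie et al. (2024) introduced thinning-based cross-validation and prediction errors. They found by simulation that these tools reduce the mean integrated square error for clustered, Poisson and regular patterns alike. Their study leaves a more basic question open: how small can this error be made, and is a good bandwidth enough?

For Poisson processes the answer is classical. Over Sobolev balls, a suitably tuned linear smoother attains the minimax risk, including the constant (Pinsker, 1980; Kutoyants, 1998). For dependent processes, the optimality results known to us are confined to first-order estimating functions in parametric models (Guan et al., 2015), and the semiparametric bound of Lin et al. (2025) assumes a Poisson process.

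This paper answers the question for independent thinnings of a weakly dependent background. This is the usual construction of inhomogeneous models (Baddeley et al., 2000), and the three simulation models of Cronie et al. (2024) are thinnings of stationary processes. Under the conditions stated below, the minimax error near the intensity level $r$, in a window of volume $n$, is asymptotically
$$\Pi\,\{v(r)/n\}^{2s/(2s+d)}.$$
Here $d\le2$ is the dimension, $s\ge2$ is the smoothness and $\Pi$ is Pinsker's constant. The quantity $r^2/v(r)$ is the variance per unit volume of a prediction error based on the true conditional intensity. Kernel estimators obey the same formula with $v$ replaced by the variance $w$ of counts per unit volume. We show that $v<w$ unless the second and third cumulants satisfy one exact relation, and we attain the bound without knowing the background.

The source of the gain is easy to see for a cluster process. A region may hold many points because it happens to contain many clusters, which is noise, or because more points of each cluster were retained, which is trend. A kernel estimator cannot tell these apart, but the cluster sizes can. Our estimator learns such a correction for a general background. It thins all parts of the pattern to a common intensity and compares the results.

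Several ingredients are borrowed. With independent observations, it is known that Fisher information replaces the noise variance in nonparametric problems (Grama & Nussbaum, 2002), and that the efficient score can be learned (Stone, 1975; Linton & Xiao, 2007). Our binning resembles that of Brown et al. (2010), and our local statistics are the reweighted generating functionals of van Lieshout (2011). The lower bound uses Pinsker's prior with the van Trees inequality (Gill & Levit, 1995). What is new is the identification of the information for dependent patterns, its attainment under unknown dependence, and the resulting inefficiency of kernel smoothing.

All proofs are given in the Appendix.

## 2. PRELIMINARIES

### 2.1. *Model and dependence*

Let $d\in\{1,2\}$. The *background* $Y$ is a simple point process on $\mathbb R^d$ with constant intensity $\rho_Y$. Its law is invariant under shifts in $a\mathbb Z^d$ for some $a\in\{1,2,4,\dots\}$. Stationary processes, with $a=1$, are the main case. Neither the law of $Y$ nor $\rho_Y$ nor $a$ is known.

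Let $W=[0,L)^d$ and $n=L^d$, where $L\to\infty$ through powers of two. We observe the independent thinning $X$ of $Y\cap W$ with retention probability $p(u)=\rho(u/L)/\rho_Y$, so that $X$ has intensity $\rho(u/L)$. The function $\rho$ takes values in a known interval $[\rho_-,\rho_+]$, where $0<\rho_-<\rho_+<\rho_Y$. For $0<r<\rho_Y$, we write $X_r$ for the thinning of all of $Y$ with constant retention probability $p=r/\rho_Y$. The number of points of $Y$ in $A$ is $Y(A)$.

Let $\alpha(A,A')$ be the strong mixing coefficient between $Y\cap A$ and $Y\cap A'$.

*Condition* 1. All moments of $Y([0,a)^d)$ are finite. There is an $a_0$ such that, for every $M$,
$$\alpha(A,A')\le C_M(|A|+|A'|)^{a_0}\operatorname{dist}(A,A')^{-M}$$
whenever $A$ and $A'$ are finite unions of unit lattice cubes at positive distance.

Three classes of stationary backgrounds serve as examples.

* **Class N:** Neyman–Scott processes with Poisson parents of intensity $\nu$, Poisson numbers of offspring, and a bounded displacement density that is Gaussian or compactly supported.
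* **Class G:** log-Gaussian Cox processes with a Matérn covariance, such as the exponential one.
* **Class D:** determinantal processes whose kernel is continuous, Hermitian and decays faster than any power.

### 2.2. *Smoothness and kernel estimators*

Identify $[0,1)^d$ with the torus. Let $e_k(x)=\exp(2\pi\mathrm i\,k\cdot x)$ for $k\in\mathbb Z^d$, and let $\mu_k$ be the Fourier coefficients of $\rho$. For known $s\ge2$ and $Q>0$, put
$$\Sigma=\Big\{\rho:\ \rho_-\le\rho\le\rho_+,\ \sum_k|k|^{2s}|\mu_k|^2\le Q\Big\},\qquad\beta=\frac{2s}{2s+d}.$$
The risk of an estimator $\tilde\rho$ is $\mathrm{MISE}(\tilde\rho)=E\int_{[0,1)^d}(\tilde\rho-\rho)^2$.

A kernel estimator with periodic edge correction has the form
$$\check\rho_h=\sum_kh_k\check\mu_ke_k,\qquad\check\mu_k=\frac1n\sum_{x\in X}e_{-k}(x/L),$$
where the real weights $h_k=h_{-k}$ are the Fourier coefficients of the kernel. Pinsker's weights for the noise level $\sigma^2$ are
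$$h_k(\sigma^2)=\{1-(|k|/K)^s\}_+,\qquad K^{2s+d}=\frac{nQ(s+d)(2s+d)}{s\,c_d\,\sigma^2},\tag{1}$$
with $c_1=2$ and $c_2=2\pi$. As $K\to\infty$, comparing sums with integrals gives
$$\frac{\sigma^2}n\sum_k|k|^s(K^s-|k|^s)_+\to Q,\qquad\frac Q{K^{2s}}+\frac{\sigma^2}n\sum_kh_k^2\sim\frac{\sigma^2}n\sum_kh_k\sim\Pi\Big(\frac{\sigma^2}n\Big)^\beta,\tag{2}$$
where $\Pi=d^{-1}\{(2s+d)Q\}^{1-\beta}\{sc_d/(s+d)\}^\beta$.

## 3. THE INFORMATION IN A THINNING

### 3.1. *Prediction errors and Fisher information*

If $Y$ were observed, the score for $\log r$ in a region $B$ would be
$$S_B=\{X_r(B)-pY(B)\}/(1-p).$$
Since only $X_r$ is observed, the score is $E(S_B\mid X_r\cap B)$. Suppose that $X_r\cap B$ has a Papangelou conditional intensity $\lambda_B$. Then Theorem 1 of Cronie et al. (2024) and the Georgii–Nguyen–Zessin formula give
$$E(S_B\mid X_r\cap B)=X_r(B)-\int_B\lambda_B(u;X_r\cap B)\,\mathrm du.$$
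This is their prediction error with unit test function, that is, the raw innovation of Baddeley et al. (2005). We do not assume that $\lambda_B$ exists.

DEFINITION 1. *For $B=[0,b)^d$ with $b\in a\mathbb N$, let $I_b(r)=E\{E(S_B\mid X_r\cap B)^2\}$. The information rate, the efficient variance and the count variance are*
$$J(r)=\lim_{b\to\infty}\frac{I_b(r)}{b^d},\qquad v(r)=\frac{r^2}{J(r)},\qquad w(r)=\lim_{b\to\infty}\frac{\operatorname{var}X_r(B)}{b^d}.$$

PROPOSITION 1. *Under Condition 1 these limits exist, $J$ is non-decreasing, and $r(1-p)\le v(r)\le w(r)$. Moreover, $v$ is upper semicontinuous on $[\rho_-,\rho_+]$.*

For a Poisson background, $v(r)=w(r)=r$.

### 3.2. *When counts are not enough*

For $j=2,3$, let $\kappa_j$ be the limit, as $b\to\infty$, of the $j$th factorial cumulant of $Y(B)$ divided by $\rho_Y^jb^d$. Thinning does not change these constants, and $w(r)=r+\kappa_2r^2$.

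THEOREM 1. *Assume Condition 1.*

*(i) If $\kappa_3\ne2\kappa_2^2$, then $v(r)<w(r)$ for every $r$. This holds for every background in classes N, G and D.*

*(ii) In class N, let the displacements be uniform on a ball of radius $R$. Then $w(r)=r+r^2/\nu$, whereas $\limsup_{R\to0}v(r)\le r+2\nu$.*

By (ii), $w/v$ is unbounded. With large, tight clusters the efficient variance is close to the Poisson value $r$, while the count variance is inflated by the cluster size.

## 4. THE NEW ESTIMATOR

### 4.1. *Construction*

List all pairs $(b_j,f_j)$, $j\ge1$, of the following kind, in an order for which $b_j\le j$. The number $b_j\ge1$ is a power of two. The function $f_j$ on $[0,b_j)^d$ is constant on the cubes of some dyadic grid, and its values are rational multiples of $\rho_-$ in $[0,\rho_-/2]$.

For a dyadic cube $A$ of side at least $b_j$, and for $r\ge\rho_-/2$, let $G_j(A,r)$ be the average of
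$$\prod_{x\in X\cap B}\{1-f_j(x-u_B)/r\}\tag{3}$$
over the dyadic subcubes $B=u_B+[0,b_j)^d$ of $A$. The product is the probability that a further thinning, with retention probability $f_j/r$, leaves $B$ empty. If the intensity equals $r$ throughout $A$, its mean does not depend on $r$. Departures from this common mean can therefore be used to predict the noise in the counts.

DEFINITION 2. *Fix $\tau\in(\beta/2,1/2)$ and put $q=\lceil\log n\rceil$. Divide $W$ into dyadic cells $A_1,\dots,A_m$ of side $\ell$ and volume $N=\ell^d\asymp n^\tau$, with centres $Lx_i$. Group the cells into adjacent pairs $\{i,i'\}$.*

1. *Let $U_i=X(A_i)/N$, and let $\tilde U_i$ be its projection onto $[\rho_-/2,2\rho_+]$.*
2. *Let $V_{ij}=G_j(A_i,\tilde U_i)-m^{-1}\sum_{t=1}^mG_j(A_t,\tilde U_t)$. With $\varphi_l(r)=\{r/(2\rho_+)\}^l$, let $Z_i$ be the vector with entries $\varphi_l(\tilde U_i)V_{ij}$, for $0\le l<q$ and $1\le j\le q$.*
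3. *Let $\hat\theta$ minimize*
$$\mathcal L(\theta)=\frac N{2m}\sum_{i=1}^m\{(U_i-\theta^{\top}Z_i)-(U_{i'}-\theta^{\top}Z_{i'})\}^2+\frac{|\theta|^2}q,$$
*and put $\hat\sigma^2=\mathcal L(\hat\theta)+1/q$.*
4. *Put*
$$\hat\mu_k=\check\mu_k-\frac1m\sum_{i=1}^m\hat\theta^{\top}Z_i\,e_{-k}(x_i),\qquad\hat\rho_h=\sum_kh_k\hat\mu_ke_k.$$

*The estimator $\hat\rho$ is $\hat\rho_h$ with the weights $h_k(\hat\sigma^2)$ of (1).*

Thus $\hat\rho_h$ is the kernel estimator minus a smoothed prediction of its own noise. The prediction comes from one ridge regression, which makes the corrected count in each cell agree as well as possible with that of its neighbour.

### 4.2. *Mean integrated square error*

THEOREM 2. *Assume Condition 1, and let $g$ be any continuous function with $g\ge v$ on $[\rho_-,\rho_+]$. The following statements hold uniformly in $\rho\in\Sigma$.*

*(i) Let $h$ be non-random weights with $|h_k|\le1$ and $h_k=0$ for $|k|>n^{1/4}$, and put $\mathcal B=\sum_k(1-h_k)^2|\mu_k|^2$. Then, uniformly in $h$,*
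$$\mathrm{MISE}(\check\rho_h)=\mathcal B+\{1+o(1)\}\,\frac{\int w(\rho)}n\sum_kh_k^2,$$
$$\mathrm{MISE}(\hat\rho_h)\le\{1+o(1)\}\Big\{\mathcal B+\frac{\int g(\rho)}n\sum_kh_k^2\Big\}+o(n^{-\beta}).$$

*(ii) The estimator $\hat\rho$ satisfies $n^\beta\,\mathrm{MISE}(\hat\rho)\le\Pi\{\int g(\rho)\}^\beta+o(1)$.*

As $v$ is upper semicontinuous, we may take $g=v$ for any fixed $\rho$. So, to first order, the correction leaves the bias unchanged and replaces the variance factor $\int w(\rho)$ by at most $\int v(\rho)$.

## 5. OPTIMALITY

The lower bound requires that observing the thinning does not create positive correlation over long distances. Let $C_i=ai+[0,a)^d$ for $i\in\mathbb Z^d$.

*Condition* 2. For every $r$ there is a summable $\omega\ge0$ on $\mathbb Z^d$ such that
$$E\big[\operatorname{cov}\{Y(C_i),Y(C_j)\mid X_r\cap B\}\big]\le\omega(i-j)$$
whenever $i\ne j$ and $B$ is a cube, made up of cubes $C_l$, that contains $C_i$ and $C_j$.

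For a dyadic $b\ge a$, the *$b$-patchwork* of $Y$ is obtained by filling the cubes of the grid $b\mathbb Z^d$ with independent copies of $Y\cap[0,b)^d$.

PROPOSITION 2. *Classes N, G and D satisfy Condition 1. Condition 2 holds in classes G and D. It holds in class N if the displacements are bounded by $R$ and $\nu$ is below the percolation threshold for balls of radius $2R$; the latter is no restriction when $d=1$. Every patchwork of a background satisfying Condition 1 satisfies both conditions.*

Let $\Sigma(r,\eta)=\{\rho\in\Sigma:\|\rho-r\|_\infty\le\eta\}$.

THEOREM 3. *Assume Condition 1, and let $r\in(\rho_-,\rho_+]$ and $\eta>0$.*

*(i) Kernel estimators with non-random weights, which may depend on $\rho$ and on the law of $Y$, satisfy*
$$\liminf_{n\to\infty}\ \sup_{\rho\in\Sigma(r,\eta)}\ \inf_h\ n^\beta\,\mathrm{MISE}(\check\rho_h)\ge\Pi\,w(r)^\beta.$$

*(ii) If Condition 2 also holds, then*
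$$\liminf_{n\to\infty}\ \inf_{\tilde\rho}\ \sup_{\rho\in\Sigma(r,\eta)}n^\beta\,\mathrm{MISE}(\tilde\rho)\ge\Pi\,v(r)^\beta,$$
*where the infimum is over all estimators, including those that use the law of $Y$.*

Theorems 2(ii) and 3(ii), together with upper semicontinuity, give the main result.

COROLLARY 1. *Under Conditions 1 and 2, $\hat\rho$ is locally asymptotically minimax at every $r\in(\rho_-,\rho_+]$, and*
$$\lim_{\eta\to0}\ \limsup_{n\to\infty}\ \sup_{\rho\in\Sigma(r,\eta)}n^\beta\,\mathrm{MISE}(\hat\rho)=\Pi\,v(r)^\beta.$$
*If $J$ is continuous at $\rho_-$, which excludes at most countably many values of $\rho_-$, then $\hat\rho$ is also asymptotically minimax over $\Sigma$, with constant $\Pi(\max_{[\rho_-,\rho_+]}v)^\beta$.*

Hence nothing is lost by not knowing the dependence structure, while the best kernel estimator loses the factor $\{w(r)/v(r)\}^\beta$. For example, take $d=s=2$ and tight clusters with on average ten observed points. Theorem 1(ii) then gives a factor above four.

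The bound is also relevant when Condition 2 is in doubt. The $b$-patchwork has the same law as $Y$ on each grid cube, and its information rate $I_b/b^d$ tends to $J$. Corollary 1 applies to every such approximation of $Y$.

## 6. DISCUSSION

For the Cox, cluster and determinantal models above, no fixed choice of kernel and bandwidth is efficient. The missing information lies in the local arrangement of the points, and it can be recovered without modelling that arrangement.

The gain relies on the trend acting by independent thinning. If it acted on the parents of a cluster process instead, the variables $V_{ij}$ would not be centred. Our results are asymptotic, and we have not studied finite-sample performance or adaptation to $s$ and $Q$. Theorem 3(i) does not cover data-driven bandwidths. We have not verified Condition 2 for Neyman–Scott processes with Gaussian or percolating clusters. For these we prove the improvement over kernel estimators, but not minimaxity.

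## APPENDIX

### A1. *Proof of Proposition 1*

We use the inequality $|\operatorname{cov}(\xi,\xi')|\le8\alpha(A,A')^{1/2}\|\xi\|_4\|\xi'\|_4$ for functions of $Y\cap A$ and $Y\cap A'$ (Doukhan, 1994). By conditioning on $Y$, it extends to functions that also involve the retention marks in these sets. It shows that the second and third joint cumulants of the counts $Y(C_i)$ are summable, so $w$, $\kappa_2$ and $\kappa_3$ exist.

A *block statistic* $\phi$ is a function of the pattern in a cube of dyadic side $b\ge a$, with finite fourth moment under $X_r$. Write $\phi_B$ for its value on the grid cube $B$, and put
$$\mathcal V(\phi,\phi')=b^{-d}\sum_{B'}\operatorname{cov}(\phi_B,\phi'_{B'}),\qquad\mathcal V(\phi)=\mathcal V(\phi,\phi),\qquad\mathcal D(\phi)=b^{-d}E(\phi_BS_B).$$
These quantities are continuous in $\phi$ in the $L^4$ norm. They are unchanged if $\phi$ is summed over the subcubes of a larger dyadic cube. For bounded or polynomially growing $\phi$, $\mathcal D(\phi)$ is the derivative of $b^{-d}E\phi_B$ with respect to $\log r$. We claim that
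$$\lim_{b\to\infty}b^{-d}I_b(r)=\sup_\phi\mathcal D(\phi)^2/\mathcal V(\phi),\tag{A1}$$
with $0/0=0$.

Fix $\phi$, and let $T$ be the sum of $\phi_B$ over the grid cubes inside a large cube $A$. Given $Y$, the marks are independent, so $E(\phi_BS_A)=E(\phi_BS_B)$. The Cauchy–Schwarz inequality gives
$$E(TS_A)^2\le\operatorname{var}(T)\,E\{E(S_A\mid X_r\cap A)^2\}.$$
Letting $A$ grow yields $\mathcal D(\phi)^2\le\mathcal V(\phi)\liminf b^{-d}I_b$.

Conversely, let $b\in a\mathbb N$ be large and $\psi=E(S_B\mid X_r\cap B)$ for $B=[0,b)^d$. Conditioning on $Y$ shows that $\|\psi\|_4\le\|S_B\|_4=O(b^{d/2})$. Pack translates of $B$ into a much larger dyadic cube, leaving a gap of width $a\lceil b^{1/2}\rceil$ after each in every coordinate direction. Let $\phi$ be the sum of the corresponding translates of $\psi$, and let $\varrho\sim b^{-d}$ be their number per unit volume. By Condition 1, the covariances of one translate with all others sum to $o(1)$. Hence $\mathcal D(\phi)=\varrho I_b$ and $\mathcal V(\phi)=\varrho\{I_b+o(1)\}$, and (A1) follows.

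The count has $\mathcal D=r$ and $\mathcal V=w$, so $v\le w$. Also $I_b\le ES_B^2=rb^d/(1-p)$, so $v\ge r(1-p)$.

For a retention function $p(\cdot)$ with thinning $X^p$, and a bounded $\zeta$ with bounded support, let
$$S_p(\zeta)=\sum_{y\in Y}\zeta(y)\frac{1(y\in X^p)-p(y)}{1-p(y)}.$$
If $p\le p'<1$, generate $X^p$ by thinning $X^{p'}$. A point $y\notin X^p$ lies in $X^{p'}$ with probability $(p'-p)/(1-p)$, so $S_p(\zeta)=E\{S_{p'}(\zeta)\mid Y,X^p\}$. Moreover, $X^p$ and $Y$ are conditionally independent given $X^{p'}$. Therefore, for any $A$ containing the support of $\zeta$,
$$\|E\{S_p(\zeta)\mid X^p\cap A\}\|_2\le\|E\{S_{p'}(\zeta)\mid X^{p'}\cap A\}\|_2.\tag{A2}$$
In particular, $J$ is non-decreasing. Semicontinuity is proved in Lemma A1.

### A2. *Proof of Theorem 1*

(i) Suppose that $v(r)=w(r)$. Then the count $\phi_0=X_r(B)$ attains the supremum in (A1). Differentiating the ratio along $\phi_0+t\phi$ at $t=0$ gives
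$$w(r)\mathcal D(\phi)=r\mathcal V(\phi_0,\phi)$$
for every $\phi$. Take $\phi=\{X_r(B)-rb^d\}^2$ and let $b\to\infty$. Then $\mathcal D(\phi)\to rw'(r)$. By summability of the third cumulants, $\mathcal V(\phi_0,\phi)$ tends to the third cumulant of the count per unit volume. Hence
$$(r+\kappa_2r^2)(1+2\kappa_2r)=r+3\kappa_2r^2+\kappa_3r^3,$$
that is, $\kappa_3=2\kappa_2^2$.

In class N, $\kappa_2=\nu^{-1}$ and $\kappa_3=\nu^{-2}$. In class G with covariance $C>0$, put $\gamma=e^C-1$. Then $\kappa_2=\int\gamma>0$ and $\kappa_3=3\kappa_2^2+\int\gamma\,(\gamma*\gamma)\ge3\kappa_2^2$.

In class D, let $f$ be the Fourier transform of the kernel divided by $\rho_Y$, which is a continuous probability density. Then $\kappa_2=-\int f^2$ and $\kappa_3=2\int f^3$. The inequality $(\int f^2)^2\le\int f\int f^3$ is strict, because a continuous density cannot take only one non-zero value.

(ii) The formula for $w$ follows from $\kappa_2=1/\nu$. Put $t=r/\nu$ and $B=[0,1)^d$. Let $\phi$ be the number of ordered pairs of distinct points of $X_r\cap B$ at distance at most $2R$, minus $tX_r(B)$.

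Couple all $R\le1$ by scaling the displacements. As $R\to0$, $\phi$ converges in $L^4$ to $\sum P(P-1-t)$, where the sum runs over the parents in $B$ and the cluster sizes $P$ are independent Poisson variables with mean $t$. The range of dependence stays bounded. Thus
$$\mathcal V(\phi)\to\nu E\{P^2(P-1-t)^2\}=\nu(2t^2+t^3),\qquad\mathcal D(\phi)\to2\nu t^2-\nu t^2=\nu t^2.$$
By (A1), $v(r)\le r^2\mathcal V(\phi)/\mathcal D(\phi)^2\to r+2\nu$.

### A3. *Approximation of the efficient statistic*

The first two derivatives of (3) in $r$ are bounded uniformly in $j$, in the pattern and in $r\ge\rho_-/2$. Indeed, they equal $P_1/r$ and $2(P_2-P_1)/r^2$, where $P_l$ is the probability that the further thinning retains exactly $l$ points.

Let $B$ be a dyadic cube of side $b\ge\max(a,b_j)$. When the pattern is $X_{tr}$, the mean of $G_j(B,r)$ is an average of terms $E\prod_y\{1-tf_j(y-u)/\rho_Y\}$. It therefore depends only on $t$, and we call it $\gamma_j(t)$. Since $\gamma_j(t)$ is also the mean of $G_j(B,r/t)$ under $X_r$, its first two derivatives are bounded near $t=1$, uniformly in $j$. Put
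$$\phi_j(B,r)=b^dG_j(B,r)-\gamma_j'(1)X(B)/r.$$
Under $X_r$ we have $\mathcal D(b^dG_j)=\gamma_j'(1)$, so $\mathcal D(\phi_j)=0$. For finitely supported $\theta=(\theta_{lj})$, let $w_\theta(r)$ be the value of $\mathcal V$, under $X_r$, for the statistic
$$X(B)-\sum_{l,j}\theta_{lj}\varphi_l(r)\phi_j(B,r).$$

LEMMA A1. *The function $v$ is upper semicontinuous on $[\rho_-,\rho_+]$. For every continuous $g\ge v$ and every $\epsilon>0$, there is a finitely supported $\theta$ with $w_\theta\le g+\epsilon$ on $[\rho_-,\rho_+]$.*

*Proof.* Fix $r$ and $B$. We first show that the products (3) with $b_j=b$ span a dense subspace of $L^4(X_r\cap B)$. Let $\xi\in L^{4/3}(X_r\cap B)$ be orthogonal to all of them, and let $N_1,\dots,N_t$ be the counts in a dyadic partition of $B$. The power series $E(\xi\prod_lz_l^{N_l})$ vanishes on a dense subset of a box in $(0,1)^t$, so all its coefficients vanish. Thus $E(\xi\mid N_1,\dots,N_t)=0$. Refining the partition gives $\xi=0$.

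By (A1), $v(r)$ is therefore the infimum of $\mathcal V$ over finite combinations $\sum_jt_jb^dG_j(B,r)$ with $\mathcal D=r$. Such a combination equals $X(B)+\sum_jt_j\phi_j(B,r)$. Conversely, every statistic of the latter form has $\mathcal D=r$. Hence
$$v(r)=\inf_tF(t,r),\qquad F(t,r)=\mathcal V\Big\{X(B)+\sum_jt_j\phi_j(B,r)\Big\}.$$
On finite-dimensional sets of coefficients $t$, the function $F$ is jointly continuous, being a uniformly convergent sum of continuous covariances. So $v$ is upper semicontinuous.

Each $r$ has a neighbourhood on which $F(t,\cdot)<g+\epsilon/2$ for one fixed $t$. Take a finite subcover and a continuous partition of unity. Since $F$ is convex in $t$, this gives continuous coefficients $t(r)$ with $F\{t(r),r\}<g(r)+\epsilon/2$. Approximating them uniformly by polynomials completes the proof. ∎

### A4. *Proof of Theorem 2*

Write $\xi\prec t$, or $\xi=O_\prec(t)$, if $\|\xi\|_j\le C_{j,\epsilon}n^\epsilon t$ for all $j\ge1$ and $\epsilon>0$, uniformly in $\rho\in\Sigma$ and in all indices. This relation is preserved by products, averages and factors that are powers of $q$. The letter $c$ denotes a positive constant that may change from line to line.

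Since $s\ge2\ge d$, the class $\Sigma$ is bounded in every Hölder space of order less than one. So the oscillation of $\rho(\cdot/L)$ over a cube of side $t\ge1$ is $O_\prec(t/L)$. With $\delta=\ell/L$, the choice of $\tau$ gives
$$N(L^{-1}+\delta^2+n^{-1/2})=O(n^{-c}),\qquad n^{1/4}\delta=O(n^{-c}),\qquad N^{-2}=O(n^{-\beta-c}).\tag{A3}$$

*Step 1: a moment bound.* Consider $M$ boxes from a lattice tiling of $W$. Let $\xi_B\prec1$ be centred variables, each a function of $Y$ and the marks in its box $B$. Then
$$\sum_B\xi_B\prec M^{1/2}.\tag{A4}$$
To see this, expand the moment of order $2j$. A term in which some box is farther than $n^\epsilon$ from all the others is smaller than any power of $n$, by Condition 1. In every other term the boxes form at most $j$ connected groups, so there are $O(M^jn^{2jd\epsilon})$ such terms.

*Step 2: linearization.* Let $r_i$ be the average of $\rho(\cdot/L)$ over $A_i$, so that $EU_i=r_i$. In the rest of this proof, $B$ ranges over dyadic cubes of side $b=\max(a,b_1,\dots,b_q)\prec1$. By (A4), $U_i-r_i\prec N^{-1/2}$, and hence $\tilde U_i-U_i$ is smaller than any power of $n$.

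Let $r_B$ be the average of $\rho(\cdot/L)$ over $B$. Coupling $X$ with $X_{r_B}$ on $B$ gives $EG_j(B,r_i)=\gamma_j(r_B/r_i)+O_\prec(L^{-1})$. Expand $\gamma_j$ about 1 and average over $B\subseteq A_i$. The linear terms cancel, so
$$EG_j(A_i,r_i)=\gamma_j(1)+O_\prec(L^{-1}+\delta^2).$$
Coupling with $X_{r_i}$ and using (A4), we also find that
$$\partial_rG_j(A_i,r_i)=-\gamma_j'(1)/r_i+O_\prec(N^{-1/2}).$$
A Taylor expansion in $r$ now gives $G_j(A_i,\tilde U_i)=\gamma_j(1)+\zeta_{ij}+O_\prec(N^{-1})$, where
$$\zeta_{ij}=N^{-1}\sum_{B\subseteq A_i}\{\phi_j(B,r_i)-E\phi_j(B,r_i)\}.$$
By (A4), $\zeta_{ij}\prec N^{-1/2}$ and $m^{-1}\sum_i\zeta_{ij}\prec n^{-1/2}$. Therefore
$$Z_i=z_i+O_\prec(N^{-1}),\qquad z_i=\{\varphi_l(r_i)\zeta_{ij}\}_{l,j}.\tag{A5}$$

*Step 3: covariances.* Let $\Delta_i=(U_i-r_i,z_i^{\top})^{\top}$. Let $\Omega(r)$ be the matrix of $\mathcal V$, under $X_r$, for the statistics $X(B)$ and $\varphi_l(r)\phi_j(B,r)$. Thus $w_\theta(r)$ is its quadratic form at $(1,-\theta)$. Entrywise,
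$$N\operatorname{cov}(\Delta_i)=\Omega(r_i)+O(n^{-c}),\qquad N\sum_{t\ne i}|\operatorname{cov}(\Delta_i,\Delta_t)|=O(n^{-c}).\tag{A6}$$
Indeed, pairs of cubes $B,B'$ more than $n^\epsilon$ apart contribute less than any power of $n$. Only a fraction $O(n^\epsilon/\ell)$ of the cubes lie within $n^\epsilon$ of a cell boundary. For any remaining pair in $A_i$, the patterns $X$ and $X_{r_i}$ can be coupled to agree on $B\cup B'$ except with probability $O_\prec(\delta)$. By Hölder's inequality, the two covariances then differ by $O_\prec(\delta^{1/4})$. Taking $\epsilon$ small proves (A6).

*Step 4: the regression.* We have $N^{1/2}(r_i-r_{i'})\prec n^{-c}$. Apply (A5) and (A6), and then apply (A4) to the pairs of cells. This shows that the matrix of the least squares term in $\mathcal L$ is
$$m^{-1}\sum_i\Omega(r_i)+O_\prec(n^{-c}).$$
Let $\theta^*$ minimize the non-random function $\mathcal L^*(\theta)=m^{-1}\sum_iw_\theta(r_i)+|\theta|^2/q$. The matrices inverted in the two ridge problems have all eigenvalues at least $1/q$. Hence
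$$|\theta^*|\prec1,\qquad|\hat\theta-\theta^*|\prec n^{-c},\qquad\mathcal L(\hat\theta)-\mathcal L^*(\theta^*)\prec n^{-c}.$$
Comparing $\theta^*$ with the fixed vectors of Lemma A1, and using the equicontinuity of $\Sigma$, we obtain
$$\sigma_*^2:=\mathcal L^*(\theta^*)+1/q\le\int g(\rho)+o(1).\tag{A7}$$

*Step 5: Fourier coefficients.* For $|k|\le n^{1/4}$, write $\hat\mu_k=\mu_k+\xi_k-R_k-R_k'$, where
$$\xi_k=\check\mu_k-\mu_k-\frac1m\sum_i\theta^{*\top}z_i\,e_{-k}(x_i),$$
$$R_k=(\hat\theta-\theta^*)^{\top}\frac1m\sum_iz_i\,e_{-k}(x_i),\qquad R_k'=\frac1m\sum_i\hat\theta^{\top}(Z_i-z_i)\,e_{-k}(x_i).$$
The variable $\xi_k$ is centred and is $O_\prec(n^{-1/2})$. By (A4),
$$\check\mu_k-\mu_k=\frac1m\sum_i(U_i-r_i)e_{-k}(x_i)+O_\prec(n^{-1/2}|k|\delta).$$
So (A3) and (A6) yield
$$nE|\xi_k|^2=\frac1m\sum_iw_{\theta^*}(r_i)+O(n^{-c})\le\sigma_*^2$$
for large $n$. The same calculation with $\theta^*$ replaced by zero gives
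$$nE|\check\mu_k-\mu_k|^2=\int w(\rho)+o(1),\tag{A8}$$
which proves the first formula in (i).

Next, $R_k\prec n^{-1/2-c}$. The functions $e_k$ with $|k|\le n^{1/4}$ are orthonormal on the grid $\{x_i\}$, because $n^{1/4}\delta\to0$. Bessel's inequality and (A5) thus give $\sum_k|R_k'|^2\prec N^{-2}$. By the triangle inequality,
$$\mathrm{MISE}(\hat\rho_h)\le\{1+o(1)\}\Big(\mathcal B+\frac{\sigma_*^2}n\sum_kh_k^2\Big)+o(n^{-\beta}).\tag{A9}$$
With (A7), this proves (i).

*Step 6: the tuned weights.* Let $K_*$ be the cutoff in (1) for $\sigma_*^2$. For the weights $h_k(\sigma_*^2)$ we have $\mathcal B\le QK_*^{-2s}$. So (2), (A7) and (A9) give the bound in (ii) for these weights.

Both $\hat\sigma^2$ and $\sigma_*^2$ are at least $1/q$, and they differ by $O_\prec(n^{-c})$. Both cutoffs are therefore at most $K_+=C(nq)^{1/(2s+d)}\le n^{1/4}$, and
$$|h_k(\hat\sigma^2)-h_k(\sigma_*^2)|\le D\,(|k|/K_*)^s\,1(|k|\le K_+)$$
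for a single variable $D\prec n^{-c}$. The squared distance between the two estimators is then at most
$$2D^2\Big\{QK_*^{-2s}+(K_+/K_*)^{2s}\sum_{|k|\le K_+}|\hat\mu_k-\mu_k|^2\Big\}\prec n^{-\beta-c}.$$
This proves (ii).

### A5. *Proof of Theorem 3*

Choose $r_0\in(\rho_-,r)$ with $r-r_0<\eta$, and choose $\epsilon\in(0,1)$. Given $v_0>0$, let $K$ be the cutoff in (1) with $\sigma^2=v_0$ and with $(1-\epsilon)Q$ in place of $Q$. Put
$$\sigma_k^2=(v_0/n)\{(K/|k|)^s-1\},\qquad0<|k|<K.$$
By (2),
$$\sum_k|k|^{2s}\sigma_k^2\to(1-\epsilon)Q,\qquad\sum_k\frac1{n/v_0+\sigma_k^{-2}}\sim(1-\epsilon)^{1-\beta}\,\Pi\Big(\frac{v_0}n\Big)^\beta.\tag{A10}$$
Moreover, $\sum_k\sigma_k=O\{n^{-1/2}(K^d\log K+K^{s/2})\}\to0$.

(i) Take $v_0=w(r_0)$. The function $\rho=r_0+\sum_k\sigma_ke_k$ lies in $\Sigma(r,\eta)$ for large $n$. By (A8), frequency $k$ contributes
$$(1-h_k)^2\sigma_k^2+h_k^2\{v_0+o(1)\}/n\ge\{1-o(1)\}/(n/v_0+\sigma_k^{-2})$$
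to the risk. Sum over $k$ using (A10), and let $\epsilon\to0$ and $r_0\to r$.

(ii) *Step 1: information at low frequencies.* At level $r$, put $T_i^B=E(S_{C_i}\mid X_r\cap B)$, $T_i=E(S_{C_i}\mid X_r)$ and $\iota(i-j)=E(T_iT_j)$. The variables $S_{C_i}$ are centred and uncorrelated. So for distinct $C_i,C_j\subseteq B$,
$$E(T_i^BT_j^B)=-\frac{p^2}{(1-p)^2}E\big[\operatorname{cov}\{Y(C_i),Y(C_j)\mid X_r\cap B\}\big]\ge-\omega'(i-j),$$
where $\omega'=p^2\omega/(1-p)^2$.

By martingale convergence and shift invariance, $\|T_i^B-T_i\|_2\to0$ as the distance from $C_i$ to the complement of $B$ grows. Hence $\iota\ge-\omega'$. Summing over $i$ and $j$ also gives, for every $t$,
$$(a/b)^dI_b(r)\ge\sum_{|j|\le t}\iota(j)-\sum_{|j|>t}\omega'(j)-o(1),\qquad b\to\infty.$$
It follows that $\iota$ is absolutely summable and that $\sum_j\iota(j)\le a^dJ(r)$.

Let $\tilde e_k$ be the real orthonormal sine and cosine basis. Let $\zeta=\tilde e_k(\cdot/L)1_W$ with $0<|k|<K$, and put $\zeta_i=\zeta(ai)$. We have $ES_p(\zeta')^2\le C\int\zeta'^2$ for any $\zeta'$, and $K=o(L)$. So $S_p(\zeta)$ differs from $\sum_i\zeta_iS_{C_i}$ by $o(n^{1/2})$ in $L^2$.

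For each fixed $j$, $\sum_i\zeta_i\zeta_{i+j}\sim n/a^d$ uniformly in $k$, and these sums are bounded in absolute value by $2n/a^d$ for all $j$. Therefore, uniformly in $k$,
$$\|E\{S_p(\zeta)\mid X_r\}\|_2^2\le n\{J(r)+o(1)\}.\tag{A11}$$

*Step 2: the prior.* Take $v_0=r_0^2/J(r)$ and $\rho=r_0+\sum_kt_k\tilde e_k$, where the $t_k/\sigma_k$ are independent. Let them have a common smooth, compactly supported, symmetric density with variance at most 1 and Fisher information at most $1+\epsilon$.

Then $\|\rho-r_0\|_\infty\to0$ uniformly on the support of the prior. The sum $\sum_k|k|^{2s}t_k^2$ has $O(K^d)$ independent terms of size $O(K^{-d})$. By (A10) and Hoeffding's inequality, $\rho\in\Sigma(r,\eta)$ except with probability $\exp(-cK^d)$. Estimators may be clipped to $[\rho_-,\rho_+]$, so the exceptional event is negligible and it suffices to bound the Bayes risk.

The complete-data score for $t_k$ is $S_{p(\cdot)}(\zeta)$ with $\zeta=(\tilde e_k/\rho)(\cdot/L)1_W$. For large $n$ we have $\rho\le r$, so (A2) applies with $p'=r/\rho_Y$. Since $1/\rho\to1/r_0$ uniformly, (A11) shows that the Fisher information for $t_k$ in $X$ is at most $\{1+o(1)\}n/v_0$.

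Let $\tilde t_k$ be the $k$th coefficient of the clipped estimator, and let $\pi_k$ be the prior density of $t_k$. Integration by parts in the complete-data model gives
$$E\big[(\tilde t_k-t_k)\{S_{p(\cdot)}(\zeta)+\pi_k'(t_k)/\pi_k(t_k)\}\big]=1.$$
Here the score may be replaced by its conditional mean given $X$ and $\rho$. The Cauchy–Schwarz inequality then yields the van Trees bound
$$E(\tilde t_k-t_k)^2\ge\big[\{1+o(1)\}n/v_0+(1+\epsilon)\sigma_k^{-2}\big]^{-1}.$$
Sum over $k$ using (A10), and let $\epsilon\to0$ and $r_0\to r$.

### A6. *Proof of Proposition 2*

In all three classes, counts have moments of every order. For a patchwork, take $a=b$. The cubes are independent, and remain so given the thinning, so both conditions hold.

*Class D.* For a determinantal process with kernel $\mathcal K$,
$$\alpha(A,A')\le C|A||A'|\sup_{u\in A,\,u'\in A'}|\mathcal K(u,u')|^2$$
(Poinas et al., 2019), which gives Condition 1.

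The process $X_r\cap B$ is determinantal, and its kernel $p\mathcal K$ has operator norm less than one. It therefore has a conditional intensity that decreases when points are added (Georgii & Yoo, 2005). Its second-order conditional intensity thus satisfies $\lambda^{(2)}_B(u,u')\le\lambda_B(u)\lambda_B(u')$.

Changing the marks of $j$ points from deleted to retained multiplies the probability of the marks by $\{p/(1-p)\}^j$. With the Georgii–Nguyen–Zessin formula, this shows that, given $X_r\cap B$, the deleted points have factorial moment densities $\{(1-p)/p\}^j\lambda_B^{(j)}$. So the covariances in Condition 2 are non-positive.

Classes N and G are Cox processes. If $\Lambda$ is the random intensity, then for $i\ne j$,
$$\operatorname{cov}\{Y(C_i),Y(C_j)\mid X_r\cap B\}=(1-p)^2\int_{C_i}\int_{C_j}\operatorname{cov}\{\Lambda(u),\Lambda(u')\mid X_r\cap B\}\,\mathrm du'\,\mathrm du.\tag{A12}$$

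*Class N.* Let $t=\operatorname{dist}(A,A')$. After discarding the offspring displaced by at least $t/2$, the patterns in $A$ and $A'$ are independent. The expected number of points discarded from $A\cup A'$ is $\rho_Y(|A|+|A'|)$ times the probability of such a displacement. This gives Condition 1.

Now let the displacement density $f$ be supported in a ball of radius $R$. Given $X_r\cap B$, the parent process has density proportional to
$$\prod_{x\in X_r\cap B}\ \sum_{\text{parents }z}f(x-z)$$
with respect to an inhomogeneous Poisson process. Consider the union of the balls of radius $R$ around the observed points. The parents in its different connected components, and those in its complement, are conditionally independent, and the latter are Poisson.

So for distant $C_i$ and $C_j$, (A12) vanishes unless one component comes within $R$ of both. Such a component is covered by the balls of radius $2R$ around the parents. Below the percolation threshold, this event has probability $O(e^{-c|i-j|})$ (Meester & Roy, 1996). The Cauchy–Schwarz inequality gives Condition 2.

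*Class G.* Write $\Lambda=c_0e^\Xi$, where $\Xi$ is centred with covariance $C$ and spectral density $f(k)\propto(c_1+|k|^2)^{-c_2}$.

Multiply $C$ by a smooth cutoff, scaled to vanish on $|u|\le t/2$ and to equal one on $|u|\ge t$. All derivatives of $C$ decay exponentially away from the origin, so the Fourier transform of the product is bounded by $C_Mt^{-M}f$. Hence linear functionals of $\Xi$ on two sets at distance $t$ have correlation $O(t^{-M})$. For Gaussian families this bounds the strong mixing coefficient (Kolmogorov & Rozanov, 1960), and Condition 1 follows.

For Condition 2, take finitely many sites, including $u$ and $u'$, with covariance matrix $\mathbf C$. Consider a density proportional to $e^{-H}$, where
$$H(x)=\tfrac12x^{\top}\mathbf C^{-1}x+\sum_yH_y(x_y)$$
and each $H_y$ is smooth and convex with bounded second derivative. For smooth Lipschitz $F$ and $G$, the representation of Helffer & Sjöstrand (1994) states that $\operatorname{cov}(F,G)=E(\nabla F\cdot\psi)$. Here $\psi$ is the vector field in $H^1(e^{-H})$ satisfying
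$$E\Big(\sum_y\nabla\chi_y\cdot\nabla\psi_y+\chi^{\top}\nabla^2H\,\psi\Big)=E(\chi\cdot\nabla G)\tag{A13}$$
for all vector fields $\chi$ in that space.

We apply the standard exponential weighting argument. Let $\mathbf D$ be diagonal with entries $D_y=e^{\vartheta\cdot y}$. For $|\vartheta|\le\epsilon_0$, with $\epsilon_0$ small enough, $|f(k\pm\mathrm i\vartheta)-f(k)|\le f(k)/3$ for all $k$. The spectral representation then gives
$$\mathbf C^{-1/2}\mathbf D\mathbf C\mathbf D^{-1}\mathbf C^{-1/2}=\mathbf I+\mathbf E,\qquad\|\mathbf E\|\le1/3,$$
whatever the sites are. Inverting, we obtain $z^{\top}\mathbf D\mathbf C^{-1}\mathbf D^{-1}z\ge z^{\top}\mathbf C^{-1}z/2$ for all real $z$.

Let $F=F(x_u)$ and $G=G(x_{u'})$. Put $z=\mathbf D\psi$ and take $\chi=\mathbf D^2\psi$ in (A13). Dropping non-negative terms gives
$$\tfrac12E(z^{\top}\mathbf C^{-1}z)\le D_{u'}\|z_{u'}\|_2\|G'\|_2.$$
Since $z_y^2\le C(0)\,z^{\top}\mathbf C^{-1}z$ for every site $y$, it follows that $\|\psi_u\|_2\le2C(0)(D_{u'}/D_u)\|G'\|_2$. Choosing $\vartheta=\epsilon_0(u-u')/|u-u'|$, we get
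$$|\operatorname{cov}(F,G)|\le2C(0)e^{-\epsilon_0|u-u'|}\|F'\|_2\|G'\|_2.\tag{A14}$$

Given $X_r\cap B$, the field $\Xi$ has density proportional to
$$\exp\Big\{\sum_{x\in X_r\cap B}\Xi(x)-pc_0\int_Be^\Xi\Big\}$$
with respect to its Gaussian law. Replace the integral by Riemann sums, and the exponential in them by non-negative convex approximations with bounded second derivative. Let $F$ and $G$ be Lipschitz truncations of $c_0e^x$. Then (A14) applies.

The field has continuous paths, and the unnormalized densities are dominated by $\exp\sum_x\Xi(x)$. So (A14) passes to the limit. Taking expectations,
$$E\,|\operatorname{cov}\{\Lambda(u),\Lambda(u')\mid X_r\cap B\}|\le2C(0)\,E\{\Lambda(0)^2\}\,e^{-\epsilon_0|u-u'|}.$$
With (A12), this proves Condition 2.
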